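\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{openproblem}{Open Problem}

\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\fat}[1]{\mathbb{D}^{\mathrm{fat}}_{#1}}
\newcommand{\rag}{\mathcal{E}^{\mathrm{ag}}}
\newcommand{\rre}{\mathcal{E}^{\mathrm{re}}}
\newcommand{\tO}{\widetilde{O}}

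\title{The Optimal Rates of List Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list regression, a learner predicts a short list of real numbers and pays the distance from the label to the nearest entry. Pabbaraju and Sarmasarkar showed that agnostic $k$-list regression is possible exactly when the $k$-fat-shattering dimension is finite at all scales. Their bounds leave the rate of convergence undetermined.

We determine this rate, and find that the list size enters its \emph{exponent}. Suppose that the $k$-fat-shattering dimension at scale $\gamma$ is $O(\gamma^{-p})$, where $k\ge2$, and that lists of size $L\ge k$ are allowed. Up to logarithmic factors, the optimal worst-case realizable error from $n$ samples is $n^{-\alpha_s}$, where
\[
\alpha_s=\frac{1+p+\dots+p^{s-1}}{1+p+\dots+p^{s}},\qquad s=\left\lfloor\frac{L-1}{k-1}\right\rfloor .
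\]
The agnostic exponent is $\min\{\alpha_s,(1+\alpha_{s-1})/2\}$ if $k-1$ divides $L-1$, and $\alpha_s$ otherwise. The upper bounds come from a chaining method for lists that applies to arbitrary growth of the dimensions. We also exhibit a $2$-list learnable class that is not contained in any list class with uniform convergence, whatever the list size. This rules out the route to empirical risk minimization that Pabbaraju and Sarmasarkar asked about.
\end{abstract}

\section{Introduction}

Allowing a learner several guesses can turn an impossible prediction task into a possible one. The classes for which this happens have been identified for classification \cite{CP23}, for online classification \cite{MSTY23}, and for regression \cite{PS24}. For classification, the sample complexity is now also known up to logarithmic factors \cite{HMMS26,Pab26,LHJG26}.

Regression differs in that a real-valued class has a dimension at every scale, and its learning rate depends on how the scales interact. For single predictions, this interaction is captured by chaining \cite{Dud67,MV03}. With the absolute loss, a class of fat-shattering dimension $O(\gamma^{-p})$ needs about $\eps^{-\max\{2,p\}}$ samples in the agnostic setting, and about $\eps^{-\max\{1,p\}}$ in the realizable setting. For lists, the known bounds use one scale at a time. If the $k$-fat-shattering dimension grows like $\gamma^{-p}$, then Pabbaraju and Sarmasarkar \cite{PS24} place the agnostic sample complexity between $\eps^{-p}$ and $\eps^{-(p+2)}$. They ask for the exact dependence on the list size, and whether list regression can be carried out by empirical risk minimization (ERM) over a suitable class of lists.

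One might expect the classical exponents to carry over. To see that they do not, consider the functions with values in $\{0,\gamma,1\}$ that take the value $1$ at most $1/\gamma$ times. Their $2$-fat-shattering dimension is at most $1/\gamma$, and it vanishes at scales above $\gamma$. The classical exponent for $p=1$ thus suggests that about $1/\gamma$ samples give error well below $\gamma$. However, take a domain of size $\gamma^{-2}$, scatter the ones at random, and label the other points $0$ or $\gamma$ at random. At an unseen point, the list $\{0,\gamma\}$ makes an error of order $1$ with probability $\gamma$. The list $\{0,1\}$ makes an error of $\gamma$ with constant probability. So about $\gamma^{-2}$ samples are needed. The reason is that \emph{different scales compete for the same slots in the list}.

In this work, we find the exact outcome of this competition.

\subsection{Overview of Results}

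We consider $[0,1]$-valued classes and the absolute loss. We distinguish between the order $k$ of the dimension that is assumed to be bounded, and the size $L$ of the list that the learner outputs. For $p>0$, write
\[
Z_s=1+p+\dots+p^s,\qquad Z_{-1}=0,\qquad \alpha_s=Z_{s-1}/Z_s .
\]

\begin{theorem}[Informal, Optimal Exponents, see Theorem \ref{thm:exponents}]\label{thm:inf-exp}
Let $L\ge k\ge2$ and $s=\lfloor (L-1)/(k-1)\rfloor$. Over classes with $k$-fat-shattering dimension $O(\gamma^{-p})$, the worst-case rate of realizable $L$-list regression is $\widetilde\Theta(n^{-\alpha_s})$. The agnostic rate is the same unless $k-1$ divides $L-1$, in which case its exponent is $\min\{\alpha_s,(1+\alpha_{s-1})/2\}$.
\end{theorem}

In the setting $L=k$ of \cite{PS24}, the agnostic sample complexity is therefore $\eps^{-\max\{2,p+1\}}$ for every $k\ge2$, up to logarithmic factors. Every $k-1$ further slots improve the exponent. The classical realizable exponent is approached as $L\to\infty$, but no fixed list size attains it. Table \ref{tab} gives some values.

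\begin{table}[h]
\centering
\begin{tabular}{llccccc}
\toprule
 & & bound of \cite{PS24} & $L=2$ & $L=3$ & $L=4$ & $L\to\infty$\\
\midrule
$p=1/2$ & realizable & $3/2$ & $3/2$ & $7/6$ & $15/14$ & $1$\\
 & agnostic & $5/2$ & $2$ & $6/5$ & $14/13$ & $1$\\
$p=1$ & realizable & $2$ & $2$ & $3/2$ & $4/3$ & $1$\\
 & agnostic & $3$ & $2$ & $3/2$ & $4/3$ & $1$\\
$p=2$ & realizable & $3$ & $3$ & $7/3$ & $15/7$ & $2$\\
 & agnostic & $4$ & $3$ & $7/3$ & $15/7$ & $2$\\
\bottomrule
\end{tabular}
\caption{The exponent of $1/\eps$ in the sample complexity, for $k=2$.}\label{tab}
\end{table}

Behind Theorem \ref{thm:inf-exp} is a result that makes no growth assumption and uses the dimensions of all orders together.

\begin{theorem}[Informal, Arbitrary Dimensions, see Theorems \ref{thm:ag-ub}--\ref{thm:re-lb}]
Over classes whose $k$-fat-shattering dimension at scale $\gamma$ is at most $d_k(\gamma)$ for all $k$ and $\gamma$, the worst-case rate of realizable $L$-list regression is, up to logarithmic factors,
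\begin{equation}\label{eq:phi}
\Phi_L=\sup_{0<g_1\le\dots\le g_L\le1}\ \min\Big\{g_1,\ \min_{i\le j}\frac{g_j\,d_{j-i+1}(g_i)}{n}\Big\},
\end{equation}
provided that $\Phi_L\ge4L/n$. The agnostic rate is $\tO(\sqrt{\Phi_{L-1}\Phi_L})$. If $L=k\ge2$ and only $d_k$ is given, the worst-case agnostic rate is $\widetilde\Theta\big(\sup_\gamma\min\{\gamma,\sqrt{\gamma\, d_k(\gamma)/n}\}\big)$.
\end{theorem}

The competition for slots also settles whether uniform convergence can explain list regression.

\begin{theorem}[Informal, No List Class for ERM, see Theorem \ref{thm:erm}]
There is a class with $2$-fat-shattering dimension $O(1/\gamma)$ such that no class of lists containing it, of any finite list size, satisfies uniform convergence.
\end{theorem}

Classical chaining uses the fact that two good approximations to a function are close to each other. Two lists that both come close to $h(x)$ can have their other entries far apart, so their losses cannot be chained. We instead chain a \emph{priced loss}. It lets a predictor use any label that is still plausible at some level of complexity, at a price inversely proportional to that level. A greedy list always does at least as well as the priced loss, and the dimensions bound the length of this list. This proves the realizable upper bound.

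The agnostic bound also needs a dichotomy. If the greedy list is full, we show that it matches a priced loss with much lower prices, which is easier to estimate. If it has a spare slot, that slot removes a fixed fraction of the loss, and this gain pays for the estimation error.

We use several earlier ideas. The single-scale compression scheme is a variant of the one in \cite{PS24}. Its proof combines the counting of strongly shattered sets \cite{ABCH97,PS24}, the disambiguation argument of \cite{AHHM21}, and minimax boosting \cite{DMY16}. Compression bounds that scale with the risk are standard; see \cite{LHJG26} for their use with lists. Our agnostic lower bound adapts the idea of Pabbaraju \cite{Pab26} that hidden labels let a single hypothesis imitate a list. We hide the labels in a random codebook, in the manner of Wyner \cite{Wyn75}, to keep the dimensions small. That a spare guess can reduce regret is known in online learning \cite{MSTY23,BGIKM22}.

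Two other lines of work are related. For $k=1$, \cite{AMMSW26,AHMW26} find the optimal guarantees available from the dimension at a single scale. Conditional quantization \cite{LP17} estimates a set-valued regression function by nearest-neighbor smoothing, and is not concerned with combinatorial dimensions.

\section{Preliminaries and Notation}

An $L$-list hypothesis $\mu$ maps each $x\in\mcX$ to a nonempty set of at most $L$ points of $[0,1]$. Let $\dist(y,A)=\inf_{z\in A}|y-z|$, with $\dist(y,\emptyset)=\infty$. For a distribution $\mcD$ on $\mcX\times[0,1]$, let $\err_\mcD(\mu)=\E_{(x,y)\sim\mcD}\,\dist(y,\mu(x))$. We write $Pf$ for the mean of $f(x,y)$ under $\mcD$, and $P_nf$ for its mean on a sample $S=((x_i,y_i))_{i\in[n]}\sim\mcD^n$, where $n\ge2$. The notation $\tO,\widetilde\Omega,\widetilde\Theta$ hides factors polynomial in $L$ and $\log(n/\delta)$, where $\delta$ is the failure probability. We make the customary measurability assumptions.

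\subsection{Learning Rates and Dimensions}

\begin{definition}[Rates of list regression]
The agnostic rate of a class $\mcH\subseteq[0,1]^\mcX$ is
\[
\rag_L(\mcH,n)=\inf_{\mathcal A}\sup_{\mcD}\Big(\E\,\err_\mcD(\mathcal A(S))-\inf_{h\in\mcH}\err_\mcD(h)\Big),
\]
where $\mathcal A$ ranges over possibly randomized learners that output $L$-list hypotheses. The realizable rate $\rre_L(\mcH,n)$ restricts the supremum to distributions under which $y=h(x)$ for some $h\in\mcH$.
\end{definition}

Our upper bounds hold with probability $1-\delta$, and taking $\delta=1/n$ gives the same bounds in expectation. Our lower bounds hold in expectation, and so they apply to $(\eps,\delta)$-PAC learners with $\delta\le\eps$.

\begin{definition}[$(\gamma,k)$-fat-shattering dimension \cite{PS24}]
Thresholds $c_1,\dots,c_k\in[0,1]$ with $c_{i+1}\ge c_i+2\gamma$ define the \emph{buckets}
\[
[0,c_1-\gamma],\quad[c_1+\gamma,c_2-\gamma],\quad\dots,\quad[c_k+\gamma,1],
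\]
numbered $0,\dots,k$. We call bucket $k$ the \emph{top} bucket. A set $T\subseteq\mcX$ is $(\gamma,k)$-fat-shattered by $\mcH$ if each point of $T$ can be given its own thresholds so that every choice of one bucket per point is realized by some $h\in\mcH$. The supremum of the sizes of such sets is $\fat{\gamma,k}(\mcH)$.
\end{definition}

A \emph{profile} is a sequence $d=(d_1,d_2,\dots)$ of nonincreasing functions $d_k:(0,1]\to[1,\infty]$. The class $\mcH$ \emph{obeys} $d$ if $\fat{\gamma,k}(\mcH)\le d_k(\gamma)$ for all $\gamma$ and $k$. To constrain only one order $k$, we set $d_j\equiv\infty$ for $j\ne k$.

\subsection{Sample Compression}

Our upper bounds use the dimensions only through the following lemma, which is proved in Appendix \ref{app:compression}.

\begin{lemma}[Compression at one scale]\label{lem:compression}
Let $\gamma\in[1/n,1]$, $k\le L$ and $\max\{1,\fat{\gamma,k}(\mcH)\}\le D<\infty$. There is a set of $\exp(\tO(D))$ \emph{messages}, not depending on the sample, with the following properties. Each message names $\tO(D)$ positions in $[n]$. Together with the examples in those positions, it determines a $k$-list hypothesis $\mu$. For every sample and every $h\in\mcH$, some message gives $\dist(h(x_i),\mu(x_i))\le3\gamma$ for all $i\in[n]$.
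\end{lemma}

\section{Agnostic List Regression}

A list of size $L$ is in trouble when there are $L+1$ labels that are all costly to omit. Think of one common label and $L$ others. Suppose that label $a$ is at distance $g_a$ from the rest and occurs $D_a$ times in the sample. Omitting it costs $g_aD_a/n$. Any $k$ of these labels, together with the common one, are separated at the smallest of their scales. So the $k$-fat-shattering dimension at that scale should limit how often the rarest of them can occur unpredictably. This suggests the following definition.

\begin{definition}[The rates $\Phi_L$ and $\Psi_L$]\label{def:rates}
Fix a profile $d$ and a sample size $n$. A sequence of pairs $(g_a,D_a)\in(0,1]\times(0,n]$, $a\in[L]$, is \emph{feasible} if
\[
\min_{a\in I}D_a\le d_{|I|}\Big(\min_{a\in I}g_a\Big)\qquad\text{for every nonempty }I\subseteq[L].
\]
For $0<\Delta\le R$, a feasible sequence \emph{witnesses} $(R,\Delta)$ if
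\[
g_aD_a\ge nR\ \text{ for all }a<L,\qquad g_LD_L\ge n\Delta,\qquad g_L\ge R .
\]
Let $\Phi_L=\Phi_L(n)$ be the supremum of $R$ over witnessed pairs $(R,R)$, and let $\Phi_0=1$. Let $\Psi_L=\Psi_L(n)$ be the supremum of $\sqrt{R\Delta}$ over witnessed pairs $(R,\Delta)$.
\end{definition}

\begin{claim}\label{clm:basic}
Formula \eqref{eq:phi} holds, and $1/n\le\Phi_L\le\Psi_L\le\sqrt{\Phi_{L-1}\Phi_L}\le\Phi_{L-1}$.
\end{claim}
\begin{proof}
Take a witness for $(R,R)$ and sort it so that $g_1\le\dots\le g_L$. Then $g_1\ge R$, because $D_1\le n$. Feasibility for $I=\{i,\dots,j\}$ gives $nR/g_j\le d_{j-i+1}(g_i)$. Conversely, given these inequalities, put $D_a=nR/g_a$. A set $I$ with least element $i$ has an element that is at least $j=i+|I|-1$, so the sequence is feasible. This proves \eqref{eq:phi}.

Taking every pair to be $(1,1)$ shows that $\Phi_L\ge1/n$. A witness for $(R,\Delta)$ also witnesses $(\Delta,\Delta)$, so $\Delta\le\Phi_L$. Deleting its last pair shows that $R\le\Phi_{L-1}$. The inequalities follow.
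\end{proof}

\begin{example}
For $L=1$ we get $\Phi_1=\sup_\gamma\gamma\min\{1,d_1(\gamma)/n\}$ and $\Psi_1=\sup_\gamma\gamma\min\{1,\sqrt{d_1(\gamma)/n}\}$. These are the classical chaining rates. Since $\Psi_2\le\Phi_1$, Theorem \ref{thm:ag-ub} below shows that two guesses achieve the rate $\Phi_1$ under arbitrary noise. For Lipschitz functions on $[0,1]$, this is $\tO(1/n)$.
\end{example}

\subsection{Upper Bound for Agnostic List Regression}

\begin{theorem}[Agnostic upper bound]\label{thm:ag-ub}
Let $\mcH$ obey $d$, and let $L\ge1$ and $\delta\in(0,1/2]$. There is an $L$-list learner $\mathcal A$ such that for every $\mcD$, with probability at least $1-\delta$ over $S\sim\mcD^n$,
\[
\err_\mcD(\mathcal A(S))\le\inf_{h\in\mcH}\err_\mcD(h)+\tO(\Psi_L(n)).
\]
\end{theorem}

The proof has four parts. We define the priced loss, convert it into a short list, show that it generalizes, and finally choose the prices.

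\subsubsection{Construction of the Priced Loss}

Let $J=\lfloor\log_2n\rfloor$ and $\Gamma=\{1,\frac12,\dots,2^{-J}\}$. A \emph{transcript} consists of one message from Lemma \ref{lem:compression}, applied with $D=d_k(\gamma)$, for each $(\gamma,k)\in\Gamma\times[L]$ with $d_k(\gamma)<2^J$. Together with the sample, it determines $k$-list hypotheses $\mu_{\gamma,k}$. We organize them by complexity rather than by scale. For $0\le j\le J$, let
\[
K_j(x)=\big\{z\in[0,1]:\ \dist(z,\mu_{\gamma,k}(x))\le3\gamma\text{ for all }(\gamma,k)\in\Gamma\times[L]\text{ with }d_k(\gamma)<2^j\big\}.
\]
These closed sets satisfy $[0,1]=K_0(x)\supseteq\dots\supseteq K_J(x)$. The messages that determine $K_0,\dots,K_j$ name $\tO(2^j)$ positions in total, and can be chosen in $\exp(\tO(2^j))$ ways.

\begin{definition}[Priced loss]
For $\Delta\ge0$, let
\[
\lambda_\Delta(x,y)=\min_{0\le j\le J}\big(\dist(y,K_j(x))+12\,n\Delta\,2^{-j}\big).
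\]
\end{definition}

Note that $\lambda_0=0$, and that $\lambda_\Delta$ is nondecreasing in $\Delta$. By Lemma \ref{lem:compression}, each $h\in\mcH$ has a transcript for which $h(x_i)\in K_J(x_i)$ for all $i\in[n]$. For this transcript, the term $j=J$ gives
\begin{equation}\label{eq:true}
P_n\lambda_\Delta\le P_n|h(x)-y|+24\Delta\qquad\text{for all }\Delta\ge0 .
\end{equation}

\subsubsection{Construction of a Short List}

For $R>0$, we build the \emph{greedy list} $A_R(x)$ as follows. Start with $A=\emptyset$, and go through $j=J,J-1,\dots,0$. As long as some $z\in K_j(x)$ has $\dist(z,A)\ge12nR2^{-j}$, add the smallest such $z$ to $A$. The resulting set $A_R(x)$ is finite and nonempty.

\begin{lemma}[Greedy lists]\label{lem:greedy}
Let $\Phi_L<R\le1$. The following hold for every sample, every transcript, and every $(x,y)\in\mcX\times[0,1]$.
\begin{enumerate}
\item[(a)] $|A_R(x)|\le L$ and $\dist(y,A_R(x))\le\lambda_R(x,y)$.
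\item[(b)] Suppose that $\Delta\le R$ and $R\Delta>\Psi_L^2$. If $|A_R(x)|=L$, then $n\Delta>1$ and
\[
\dist(y,A_R(x))\le\lambda_\Delta(x,y)+12R .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We omit $x$ from the notation. Let $z_0$ be the first point added. It belongs to every nonempty $K_j$. We begin with an observation.

\smallskip
\emph{Let $z_a\in K_{j_a}$ and $g_a\ge1/n$ for $a\in[q]$. If $|z_a-z_b|\ge12g_a$ whenever $0\le b<a$, then the sequence $(g_a,2^{j_a})_{a\in[q]}$ is feasible, provided that $q\le L$.}
\smallskip

Indeed, each $g_a$ is at most $1$. Fix $I\subseteq[q]$, and let $k=|I|$, $g=\min_Ig_a$ and $j=\min_Ij_a$. The $k+1$ points $z_a$, $a\in I\cup\{0\}$, lie in $K_j$ and are pairwise at least $12g$ apart. Choose $\gamma\in\Gamma$ with $g\le\gamma<2g$. If $d_k(g)<2^j$, then $d_k(\gamma)<2^j$, so all of $K_j$ is within $3\gamma$ of the $k$-list $\mu_{\gamma,k}$. Two of our points would then be within $6\gamma<12g$ of each other. Hence $2^j\le d_k(g)$, which proves the observation.

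(a) Let $z_0,z_1,\dots$ be the points of $A_R$ in the order of insertion. Let $j_a$ be the stage at which $z_a$ was added, and let $g_a=nR2^{-j_a}\ge R\ge1/n$. If $A_R$ had more than $L$ points, then $(g_a,2^{j_a})_{a\in[L]}$ would witness $(R,R)$, contradicting $R>\Phi_L$. By construction, every point of $K_j$ is within $12nR2^{-j}$ of $A_R$. The bound on the loss follows from the triangle inequality.

(b) The same construction now gives a feasible sequence of $L-1$ pairs. Appending $(1,1)$ keeps it feasible, because every $d_k$ is at least $1$. If $n\Delta\le1$, the result would witness $(R,\Delta)$, contradicting $R\Delta>\Psi_L^2$.

Next, let $z\in K_j$ and $g=\max\{R,n\Delta2^{-j}\}$. If $\dist(z,A_R)\ge12g$, then the observation with $z_L=z$ shows that appending $(g,2^j)$ gives a witness for $(R,\Delta)$. This is again a contradiction. So every point of $K_j$ is within $12n\Delta2^{-j}+12R$ of $A_R$, and the triangle inequality completes the proof.
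\end{proof}

When the greedy list is not full, we use a spare slot to guess a correction. Let $\Omega=[L]\times\Gamma\times\{\pm1\}$ and $c=1/(2|\Omega|)$. For $\omega=(i,\gamma,\sigma)\in\Omega$, define the $L$-list hypothesis $A_{R,\omega}$ as follows. If $i\le|A_R(x)|<L$, then $A_{R,\omega}(x)$ is $A_R(x)$ together with the point $z+\sigma\gamma$, clipped to $[0,1]$, where $z$ is the $i$th smallest point of $A_R(x)$. Otherwise, $A_{R,\omega}(x)=A_R(x)$.

\begin{claim}[A spare slot]\label{clm:spare}
If $|A_R(x)|<L$, then for every $y\in[0,1]$ and a uniformly random $\omega\in\Omega$,
\[
\E_\omega\,\dist(y,A_{R,\omega}(x))\le(1-c)\,\dist(y,A_R(x))+2/n .
\]
\end{claim}
\begin{proof}
Let $\ell=\dist(y,A_R(x))$. No $\omega$ increases this distance, which suffices if $\ell<2^{-J}$. Otherwise, some $\gamma\in\Gamma$ satisfies $\gamma\le\ell<2\gamma$. Moving the nearest point by $\gamma$ towards $y$ leaves a distance of at most $\ell/2$, and some $\omega$ adds exactly this point.
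\end{proof}

\subsubsection{Bounding the Generalization Error}

Level $j$ of the priced loss has complexity about $2^j$, and it affects the loss by at most about $n\Delta2^{-j}$. The product does not depend on $j$, which is what makes chaining work.

\begin{lemma}[Chaining the priced loss]\label{lem:chain}
There is $\kappa=\tO(1)$ such that the following holds for any fixed $0\le\Delta'\le\Delta$. With probability at least $1-\delta$, for all transcripts simultaneously, the function $u=\lambda_\Delta-\lambda_{\Delta'}\ge0$ satisfies
\[
Pu\le P_nu+\pen(u,\Delta),\qquad\text{where}\quad\pen(u,\Delta)=\kappa\big(\sqrt{\Delta\,P_nu}+\Delta\big).
\]
\end{lemma}
\begin{proof}
First, let $f$ be a function with $|f|\le b$ that is determined by the examples in $D$ prespecified positions. Replace these examples by independent copies. This gives an i.i.d.\ sample independent of $f$, whose empirical mean we denote by $P_n'$. We have $Pf^2\le bP|f|$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
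\[
Pf-P_n'f\le\sqrt{2bt\,P|f|/n}+O(bt/n)\qquad\text{and}\qquad P|f|\le2P_n'|f|+O(bt/n).
\]
The replacement changes the empirical means of $f$ and $|f|$ by at most $2bD/n$. Therefore
\begin{equation}\label{eq:bern}
Pf-P_nf\le O\Big(\sqrt{b(t+D)\,P_n|f|/n}+b(t+D)/n\Big).
\end{equation}

Let $\lambda^{(i)}_\Delta$ be defined like $\lambda_\Delta$, but with the minimum restricted to $j\le i$. Let $b_i=12n\Delta2^{-i}$. Since the sets $K_j$ are nested, $\lambda_\Delta\le\lambda_\Delta^{(i)}\le\lambda_\Delta+b_i$, and the same holds for $\lambda_{\Delta'}$. Define
\[
u_i=\max\big\{0,\ \lambda_\Delta^{(i)}-\lambda_{\Delta'}^{(i)}-b_i\big\}\quad\text{for }0\le i<J,\qquad u_J=u .
\]
Then $u_0=0$, and $\max\{0,u-2b_i\}\le u_i\le u$ for all $i$. So $u$ is the sum of the increments $f_i=u_i-u_{i-1}$, $i\in[J]$, and these satisfy
\[
|f_i|\le u\qquad\text{and}\qquad|f_i|\le2b_{i-1}=48n\Delta2^{-i}.
\]
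The function $f_i$ depends only on $K_0,\dots,K_i$. Apply \eqref{eq:bern} to it with $D,t=\tO(2^i)$, and take a union bound over $i$ and over the $\exp(\tO(2^i))$ relevant choices of messages. Since $b(t+D)/n=\tO(\Delta)$, we get $Pf_i-P_nf_i\le\tO(\sqrt{\Delta P_nu}+\Delta)$. Summing over $i$ proves the lemma.
\end{proof}

\subsubsection{Choosing the Prices}

\begin{proof}[Proof of Theorem \ref{thm:ag-ub}]
The learner uses a training sample and a validation sample, each of size $n$. This costs only a constant factor, because Definition \ref{def:rates} gives $\Psi_L(\lfloor n/2\rfloor)\le3\Psi_L(n)$.

Let $E=2\Psi_L\ge2/n$. We may assume that $E\le1$. Let $R_r=2^{-r}$, and let $m$ satisfy $E\le R_m<2E$. Put $\Delta_{-1}=0$, and for $0\le r\le m$ put
\[
\Delta_r=\begin{cases}E^2/R_r&\text{if }nE^2>R_r,\\0&\text{otherwise,}\end{cases}
\qquad\qquad U_r=(1-c)\lambda_{R_r}+c\lambda_{\Delta_r}.
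\]
The sequence $\Delta_r$ is nondecreasing, and $\Delta_r\le E\le R_r$. For every $(x,y)$, we claim that
\begin{equation}\label{eq:pointwise}
\E_\omega\,\dist(y,A_{R_r,\omega}(x))\le U_r(x,y)+12R_r .
\end{equation}
If $|A_{R_r}(x)|<L$, this follows from Claim \ref{clm:spare} and Lemma \ref{lem:greedy}(a). Otherwise, apply Lemma \ref{lem:greedy}(b) with $\Delta=E^2/R_r$. It shows that $\Delta_r=\Delta$, and that the left side is at most $\lambda_{\Delta_r}+12R_r\le U_r+12R_r$.

\medskip\noindent\textbf{The learner.} Using the training sample, choose a transcript and an index $r\in\{0,\dots,m\}$ that minimize
\[
B=P_nU_r+12R_r+\pen(\lambda_{R_r}-\lambda_{\Delta_r},R_r)+\sum_{i=0}^r\pen(\lambda_{\Delta_i}-\lambda_{\Delta_{i-1}},\Delta_i).
\]
Let $B^\star$ be the minimum. Among the hypotheses $A_{R_r,\omega}$, $\omega\in\Omega$, output one with the least validation error.

Apply Lemma \ref{lem:chain} to the $2(m+1)$ differences that can appear in $B$, with total failure probability $\delta/2$. Since
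\[
U_r=(1-c)(\lambda_{R_r}-\lambda_{\Delta_r})+\sum_{i=0}^r(\lambda_{\Delta_i}-\lambda_{\Delta_{i-1}}),
\]
we get $PU_r+12R_r\le B$ for all transcripts and all $r$. By \eqref{eq:pointwise}, one of the validated hypotheses has error at most $B^\star$.

\medskip\noindent\textbf{Bounding $B^\star$.} Fix $h\in\mcH$ whose error is within $1/n$ of the infimum, and let $\hat e=P_n|h(x)-y|$. Consider the transcript of $h$, and put
\[
a_i=\hat e+24R_i-P_n\lambda_{\Delta_i}\qquad(-1\le i\le m).
\]
By \eqref{eq:true}, these numbers are nonnegative, and for $i\ge0$,
\[
P_n(\lambda_{R_i}-\lambda_{\Delta_i})\le a_i,\qquad
P_n(\lambda_{\Delta_i}-\lambda_{\Delta_{i-1}})\le a_{i-1},\qquad
P_nU_i\le\hat e+24R_i-ca_i .
\]
Let $M=(4/c)(36+\kappa+\kappa^2/c)=\tO(1)$, and note that $a_{-1}\le49\le MR_{-1}$. Let $r$ be the first index with $a_r>MR_r$, or let $r=m$ if there is none.

For $0\le i\le r$, we have $a_{i-1}\le2MR_i$, and so $\Delta_ia_{i-1}\le2ME^2$. The sum in $B$ is therefore $\tO(E)$. Using $\kappa\sqrt{R_ra_r}\le ca_r/4+\kappa^2R_r/c$, we obtain
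\[
B^\star\le\hat e-\tfrac{3c}{4}a_r+\tfrac c4MR_r+\tO(E).
\]
Either $MR_r<a_r$, or $R_r=R_m<2E$. In both cases,
\begin{equation}\label{eq:Bstar}
B^\star\le\hat e-\tfrac c2a_r+\tO(E).
\end{equation}
If $\Delta_r=0$, then $a_r\ge\hat e$. If $\Delta_r>0$, let $i\le r$ be the first index with $\Delta_i>0$. Then $\hat e\le a_{i-1}\le2MR_i<2MnE^2$. Thus
\begin{equation}\label{eq:cases}
a_r\ge\hat e\qquad\text{or}\qquad\sqrt{\hat e/n}=\tO(E).
\end{equation}

\medskip\noindent\textbf{Validation.} Apply Bernstein's inequality to the $|\Omega|$ validated hypotheses and to $h$. With probability at least $1-\delta/2$, the output has error at most $B^\star+\tO(\sqrt{B^\star/n}+1/n)$, and $\hat e\le\err_\mcD(h)+\tO(\sqrt{\hat e/n}+1/n)$. By \eqref{eq:Bstar} and $E\ge1/n$, the excess error is at most
\[
-\tfrac c2a_r+\tO\big(\sqrt{\hat e/n}\big)+\tO(E).
\]
In the second case of \eqref{eq:cases}, this is at most $\tO(E)$. In the first case, the middle term is at most $c\hat e/2+\tO(1/n)$, and we reach the same conclusion.
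\end{proof}

\subsection{Lower Bound for Agnostic List Regression}

Both of our lower bounds use an alphabet with increasing gaps. Given $0<g_1\le\dots\le g_L\le1$, let
\[
V=\{v_0,\dots,v_L\},\qquad v_0=0,\qquad v_a=(g_1+\dots+g_a)/L .
\]
Thus $g_a/L\le v_a\le g_a$ for $a\ge1$. We also set $g_0=g_1$.

\begin{claim}[Properties of the alphabet]\label{clm:alphabet}
\leavevmode
\begin{enumerate}
\item[(a)] If $y=v_a$ with probability $q_a$, then every $L$-list $A$ satisfies $\E\,\dist(y,A)\ge\min_{0\le a\le L}q_ag_a/L$.
\item[(b)] Suppose that a $V$-valued class $(\gamma,k)$-fat-shatters a nonempty set $T$. Then there is a least $i\ge1$ with $g_i\ge\gamma$, and $j=i+k-1$ is at most $L$. At each point of $T$, the top bucket contains only labels $v_a$ with $a\ge j$. If $j=L$ and $k\ge2$, then the labels in buckets $k-1$ and $k$ are exactly $v_{L-1}$ and $v_L$, respectively.
\end{enumerate}
\end{claim}
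\begin{proof}
(a) Two labels $v_a<v_b$ have the same nearest point in $A$. Their distances to it sum to at least $v_b-v_a\ge g_b/L\ge g_a/L$.

(b) Every bucket contains a label. A label $v_a$ in bucket $1$ satisfies $a\ge1$ and $g_a\ge v_a\ge\gamma$, so $a\ge i$. By induction, the labels in bucket $t\ge1$ have index at least $i+t-1$. All the assertions follow.
\end{proof}

In the next lemma, the domain is split into $b$ blocks. In each block, the learner must decide whether to give up $v_{L-1}$ or $v_L$, and the two choices are nearly tied. The proof is given in Appendix \ref{app:tie}.

\begin{lemma}[A tie between two scales]\label{lem:tie}
Let $L\ge k\ge2$, and let $n$ be large enough in terms of $L$. Let $(\log_2n)^3/n\le R\le g_1\le\dots\le g_L=1$, and let $b\ge1$ be an integer. There is a $V$-valued class $\mcH$ with
\[
\rag_L(\mcH,n)\ge\widetilde\Omega\big(\min\{R,\sqrt{Rb/n}\}\big)
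\]
that has the following property. For $\gamma\in(0,1]$, let $i\ge1$ be least with $g_i\ge\gamma$, and let $j=i+k-1$. Then $\fat{\gamma,k}(\mcH)$ is zero if $j>L$, at most $b$ if $j=L$, and at most $b+nR/g_j$ if $j<L$.
\end{lemma}

This gives the optimal bound in the setting $L=k$, for any growth of the dimension.

\begin{theorem}[Optimal agnostic rate for $L=k$]\label{thm:ag-tight}
Let $k\ge2$, and let $d_k:(0,1]\to[1,\infty)$ be nonincreasing. For $n$ large enough in terms of $k$, the supremum of $\rag_k(\mcH,n)$ over classes with $\fat{\gamma,k}(\mcH)\le d_k(\gamma)$ for all $\gamma$ is
\[
\widetilde\Theta\Big(\sup_{0<\gamma\le1}\min\big\{\gamma,\sqrt{\gamma\,d_k(\gamma)/n}\big\}\Big).
\]
\end{theorem}
\begin{proof}
Take a witness for $(R,\Delta)$ of length $k$, and let $\gamma=\min_ag_a$. Then $\Delta\le R\le\gamma$ and $n\Delta\le\min_aD_a\le d_k(\gamma)$. So $\Psi_k$ is at most the stated supremum, and Theorem \ref{thm:ag-ub} gives the upper bound.

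For the lower bound, let $\gamma_0$ attain at least half of the supremum. Comparing with $\gamma=1$ shows that $\gamma_0\ge1/(2\sqrt n)$. Apply Lemma \ref{lem:tie} with $R=g_1=\dots=g_{k-1}=\gamma_0$ and $b=\lfloor d_k(\gamma_0)\rfloor$. For $\gamma\le\gamma_0$ we have $j=k$, so the dimension is at most $b\le d_k(\gamma)$. For $\gamma>\gamma_0$ we have $j=2k-1>k$, so the dimension is zero.
\end{proof}

\section{Realizable List Regression}

In the realizable setting, the bounds match for every profile and every list size.

\subsection{Upper Bound for Realizable List Regression}

\begin{theorem}[Realizable upper bound]\label{thm:re-ub}
Let $\mcH$ obey $d$, and let $L\ge1$ and $\delta\in(0,1/2]$. There is an $L$-list learner whose error on every realizable distribution is $\tO(\Phi_L(n))$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $R=2\Phi_L$, which we may assume is at most $1$. Choose a transcript with $y_i\in K_J(x_i)$ for all $i$, and output $A_R$. Then $P_n\lambda_R\le24R$. By Lemma \ref{lem:greedy}(a), $A_R$ is an $L$-list hypothesis with error at most $P\lambda_R$. By Lemma \ref{lem:chain} with $\Delta'=0$, this is $\tO(R)$.
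\end{proof}

\subsection{Lower Bound for Realizable List Regression}

\begin{theorem}[Realizable lower bound]\label{thm:re-lb}
For every profile $d$ and all $L,n$ with $\Phi_L(n)\ge4L/n$, there is a class $\mcH$ obeying $d$ such that
\[
\rre_L(\mcH,n)\ge\frac{\Phi_L(n)}{64L^3}.
\]
\end{theorem}
\begin{proof}
Let $R=\Phi_L/2$. By \eqref{eq:phi}, there are $R\le g_1\le\dots\le g_L\le1$ with $g_jd_{j-i+1}(g_i)\ge nR$ for all $i\le j$. Let $V$ be the corresponding alphabet, and let
\[
\mcH=\Big\{h:[2n]\to V\ :\ \sum_xh(x)\le nR/L\Big\}.
\]
Suppose that $T\ne\emptyset$ is $(\gamma,k)$-fat-shattered, and let $i,j$ be as in Claim \ref{clm:alphabet}(b). A hypothesis that picks the top bucket everywhere is at least $g_j/L$ on all of $T$. Hence $|T|\le nR/g_j\le d_k(g_i)\le d_k(\gamma)$, and $\mcH$ obeys $d$.

Let $q_a=R/(8L^2g_a)$ for $a\ge1$, and let $q_0=1-\sum_{a\ge1}q_a\ge q_1$. Draw $W:[2n]\to V$ with independent values of law $q$. The target is $W$ if $W\in\mcH$, and the zero function otherwise. The marginal is uniform on $[2n]$.

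Let $x$ be the test point. Each value of $W$ has mean at most $R/(8L)$. By Markov's inequality, $\sum_{x'\ne x}W(x')\le nR/(2L)$ with probability at least $1/2$. Independently, $x$ is absent from the sample with probability at least $1/2$. Suppose that both events occur. Since $nR\ge2L$, we have $W\in\mcH$ whatever the value of $W(x)$. So the label of $x$ has law $q$, and it is independent of the learner's list. By Claim \ref{clm:alphabet}(a), the expected error is at least $\frac14\cdot\frac{R}{8L^3}$.
\end{proof}

\begin{remark}[The $k$-OIG dimension]
Realizable list learnability is characterized by the $(\gamma,k)$-OIG dimension of \cite{PS24}, which extends the one in \cite{AHKKV23}. If this dimension is at most $D$, then the proof of the realizable upper bound in \cite{PS24} compresses a realizable sample to $O(kD\log n)$ examples. From them, it reconstructs a $k$-list hypothesis that is $\gamma$-close to every training label. This can replace Lemma \ref{lem:compression}. So Theorem \ref{thm:re-ub} also holds when $d_k(\gamma)$ bounds the $(\gamma,k)$-OIG dimension.
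\end{remark}

\section{The Optimal Exponents}

\begin{theorem}[Optimal exponents]\label{thm:exponents}
Let $p>0$, $L\ge k\ge2$ and $s=\lfloor(L-1)/(k-1)\rfloor$. Define
\[
\alpha^{\mathrm{ag}}=\begin{cases}\min\{\alpha_s,\ (1+\alpha_{s-1})/2\}&\text{if $k-1$ divides $L-1$,}\\ \alpha_s&\text{otherwise.}\end{cases}
\]
Every class with $\fat{\gamma,k}(\mcH)=O(\gamma^{-p})$ satisfies
\[
\rre_L(\mcH,n)\le\tO(n^{-\alpha_s})\qquad\text{and}\qquad\rag_L(\mcH,n)\le\tO(n^{-\alpha^{\mathrm{ag}}}).
\]
There is a single class with $\fat{\gamma,k}(\mcH)\le2\gamma^{-p}$ for all $\gamma$ such that, for all large $n$,
\[
\rre_L(\mcH,n)\ge\frac{n^{-\alpha_s}}{64L^3}\qquad\text{and}\qquad\rag_L(\mcH,n)\ge\widetilde\Omega(n^{-\alpha^{\mathrm{ag}}}).
\]
\end{theorem}

Since $1-\alpha_s=p^s/Z_s$, the two exponents differ exactly when $k-1$ divides $L-1$ and $1+p+\dots+p^s<2$. In particular, noise does not change the worst-case exponent when $p\ge1$.

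\begin{proof}
\textbf{Upper bounds.} Let $d_k(\gamma)=C_0\gamma^{-p}$ with $C_0\ge1$, let $d_j\equiv\infty$ for $j\ne k$, and let $N=n/C_0$. By Theorems \ref{thm:ag-ub} and \ref{thm:re-ub}, it suffices to show that $\Phi_L\le N^{-\alpha_s}$ and $\Psi_L\le N^{-\alpha^{\mathrm{ag}}}$.

Take a witness for $(R,\Delta)$. Call its last pair $(g_\star,D_\star)$ \emph{special}, and then sort the pairs by $g$. For $a\in[s+1]$, let $\beta_a$ be the value of $g$ in position $1+(a-1)(k-1)$. Thus $R\le\beta_1$ and $\beta_{s+1}\le1$. For $a\in[s]$, let \emph{window} $a$ consist of the $k$ consecutive pairs from the position of $\beta_a$ to that of $\beta_{a+1}$. By feasibility, we can select a pair in window $a$ with $D\le C_0\beta_a^{-p}$. This pair has $g\le\beta_{a+1}$, so
\begin{equation}\label{eq:step}
\beta_{a+1}\ge NR\,\beta_a^p,
\end{equation}
with $\Delta$ in place of $R$ if the selected pair is special.

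If $\Delta=R$, iterating \eqref{eq:step} gives $1\ge N^{Z_{s-1}}R^{Z_s}$. Hence $\Phi_L\le N^{-\alpha_s}$. This bound is also true, trivially, for $L<k$, where $s=0$. If $k-1$ does not divide $L-1$, then $L-1$ and $L$ have the same value of $s$. Claim \ref{clm:basic} then gives $\Psi_L\le N^{-\alpha_s}$.

Now let $L-1=s(k-1)$ and $E=N^{-\alpha^{\mathrm{ag}}}$, where we may assume that $N\ge1$. Suppose for a contradiction that a witnessed pair has $R\Delta>E^2$. Then
\[
E<R\le\Phi_{L-1}\le N^{-\alpha_{s-1}} .
\]
For $0\le t\le s-1$, let $F_t=N^{Z_{s-1}}R^{Z_s}(\Delta/R)^{p^t}$. We first show that $F_t>1$. We have
\[
F_t>N^{Z_{s-1}}R^{Z_s-2p^t}E^{2p^t}.
\]
If $Z_s\ge2p^t$, the right side is at least $N^{Z_{s-1}}E^{Z_s}\ge1$. This covers every $t\ge1$, because one of $p^{t-1}$ and $p^{t+1}$ is at least $p^t$. In the remaining case, $t=0$ and $Z_s<2$. We then use $R\le N^{-\alpha_{s-1}}$ and $E^2\ge N^{-1-\alpha_{s-1}}$. The right side is at least $N$ raised to the power
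\[
Z_{s-1}-1-\alpha_{s-1}(Z_s-1)=pZ_{s-2}-\alpha_{s-1}\,pZ_{s-1}=0 .
\]
So $F_t>1$ for all $t$. We now distinguish two cases.

Suppose that $D_\star>C_0g_\star^{-p}$. Then the special pair cannot be selected in a window in which it comes first. So it is selected in at most one window. Iterating \eqref{eq:step} gives $F_t\le1$ for some $t$, a contradiction.

Suppose instead that $D_\star\le C_0g_\star^{-p}$. Then $N\Delta\le g_\star^{1-p}\le\max\{1,R^{1-p}\}$. If $N\Delta\le1$, then $R\Delta\le N^{-1-\alpha_{s-1}}\le E^2$, a contradiction. If $N\Delta\le R^{1-p}$, then
\[
F_{s-1}=N^{Z_{s-2}}R^{Z_{s-1}}\cdot\big(NR^{p-1}\Delta\big)^{p^{s-1}}\le1,
\]
again a contradiction. Hence $\Psi_L\le E$.

\medskip\noindent\textbf{Lower bounds.} Take $C_0=1$. Put $R=\beta_1=n^{-\alpha_s}$ and $\beta_{a+1}=nR\beta_a^p$. Then $\beta_{s+1}=1$. The sequence is an orbit of an increasing map, so it is monotone, and therefore nondecreasing. Let $g_i=\beta_{\lceil i/(k-1)\rceil}$ for $i\in[L]$, noting that $\lceil L/(k-1)\rceil=s+1$. Then $g_{i+k-1}\,g_i^{-p}=nR$, so \eqref{eq:phi} gives $\Phi_L\ge n^{-\alpha_s}$. For each large $n$, Theorem \ref{thm:re-lb} now supplies a class with the stated realizable lower bound. This is also a lower bound on its agnostic rate.

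If $L-1=s(k-1)$, let $R=n^{-\alpha_{s-1}}$ and $g_1,\dots,g_{L-1}$ come from the same construction for list size $L-1$. Apply Lemma \ref{lem:tie} with $g_L=1$ and $b=1$. For $j=i+k-1<L$, we have $nR/g_j=g_i^{-p}$. So the resulting class has $(\gamma,k)$-fat-shattering dimension at most $1+\gamma^{-p}$. Its agnostic rate is $\widetilde\Omega(\sqrt{R/n})=\widetilde\Omega(n^{-(1+\alpha_{s-1})/2})$.

Finally, place all these classes, over all large $n$, on disjoint domains. Extend each hypothesis by zero, and take the union. A shattered set cannot meet two of the domains, since a hypothesis that picks the top bucket everywhere is positive on the whole set. So the union has dimension at most $2\gamma^{-p}$, and it inherits all the lower bounds.
\end{proof}

\section{No List Hypothesis Class for ERM}

A class $\mcG$ of list hypotheses \emph{contains} $\mcH$ if every $h\in\mcH$ has some $\mu\in\mcG$ with $h(x)\in\mu(x)$ for all $x$. Pabbaraju and Sarmasarkar \cite{PS24} proposed to find such a class $\mcG$, prove uniform convergence for it, and run ERM. Their formal question asks that the functions contained in $\mcG$ have finite $k$-fat-shattering dimension. That requirement alone is met by the singleton lists $\{h(x)\}$, so we address the underlying goal.

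For finitely many labels, every learnable list class has uniform convergence, although list sample compression can fail \cite{HMW24}. For real labels, the competition between scales gives an elementary obstruction that works against all list sizes at once. Let
\[
\mcH^\star=\big\{h:\mathbb N\to[0,1]\ :\ |\{x:h(x)>v\}|\le1/v\text{ for every positive value }v\text{ taken by }h\big\}.
\]

\begin{theorem}[Uniform convergence fails for every containing class]\label{thm:erm}
We have $\fat{\gamma,2}(\mcH^\star)\le1+1/\gamma$. Nevertheless, for every $L$ and every class $\mcG$ of $L$-list hypotheses containing $\mcH^\star$, there is an $\eps>0$ with the following property. For every sample size, there is a distribution realizable by $\mcH^\star$ under which, with probability greater than $\frac{1}{2(L+1)}$, some $\mu\in\mcG$ has zero training error and true error greater than $\eps$.
\end{theorem}
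\begin{proof}
Let $T$ be a finite $(\gamma,2)$-fat-shattered set, and let $x\in T$ have the smallest threshold $c_2$. Choose bucket $1$ at $x$ and the top bucket elsewhere. The resulting $h$ has $h(x)\ge\gamma$, and $h(x')>h(x)$ at all other points $x'\in T$. Hence $|T|-1\le1/\gamma$.

Suppose that the second assertion fails. Then for every $\eps$ there is a sample size $m(\eps)$ at which the stated bad event has probability at most $\frac1{2(L+1)}$, for all realizable distributions. Let $v_L=1$. Going down through $a=L,\dots,1$, set $m_a=m\big(\frac{v_a}{4(L+1)}\big)$, and for $a\ge2$ set
\[
v_{a-1}=\min\Big\{\frac{v_a}{2},\ \frac1{m_a+\dots+m_L}\Big\}.
\]
Let $v_0=0$, $m_0=m_1$ and $w_a=v_{\max\{a,1\}}$.

Let $U$ be uniform on a large finite subset of $\mathbb N$. Draw independent samples $T_a\sim U^{m_a}$ for $0\le a\le L$, and label $T_a$ by the constant function $v_a\in\mcH^\star$. With positive probability, all the sampled points are distinct, and no $T_a$ is bad at accuracy $\frac{w_a}{4(L+1)}$. Fix such an outcome.

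The function that equals $v_a$ on $T_a$ and zero elsewhere belongs to $\mcH^\star$. Some $\mu\in\mcG$ contains it, and this $\mu$ has zero training error on every $T_a$. Therefore
\[
\E_{x\sim U}\sum_{a=0}^L\frac{\dist(v_a,\mu(x))}{w_a}\le\frac14 .
\]
However, at every $x$, two labels $v_a<v_b$ have the same nearest point in $\mu(x)$. Their distances to it sum to at least $v_b/2$, while $w_a\le w_b=v_b$. So the sum is at least $1/2$ at every $x$, a contradiction.
\end{proof}

\section{Conclusion}

We determined the worst-case rates of list regression, up to logarithmic factors, for every list size and every polynomial growth of the $k$-fat-shattering dimension. The exponents depend on the list size because the scales compete for slots. Each group of $k-1$ slots pays for one step of the recursion \eqref{eq:step}.

Our bounds are optimal over the classes with given dimensions, and an individual class may be easier. We have not optimized the hidden factors in $L$ and $\log n$, and our learners are not computationally efficient. In the realizable setting, the rate $\Phi_L$ is optimal for every profile. In the agnostic setting, we showed that $\Psi_L$ is optimal for a polynomial bound on one order $k$, and for an arbitrary bound on the order $k=L$. It is also optimal whenever $\Phi_{L-1}=\tO(\Phi_L)$. We do not know the answer in general.

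\begin{openproblem}
For an arbitrary profile $(d_1,\dots,d_L)$, where does the worst-case agnostic rate lie between $\Phi_L$ and $\Psi_L$?
\end{openproblem}

\appendix

\section{Proof of Lemma \ref{lem:compression}}\label{app:compression}

Round every value of every $h\in\mcH$ down to a multiple of $\gamma$, and write $\bar h$ for the result. There are at most $n+1$ grid labels. Call a set of grid labels \emph{separated} if its elements are pairwise at least $3\gamma$ apart.

Suppose that the rounded class realizes a full product of separated $(k+1)$-sets on some points. At a point whose set is $y_0<\dots<y_k$, take the thresholds $c_i=y_i-\gamma$. These show that $\mcH$ $(\gamma,k)$-fat-shatters the points, so there are at most $D$ of them.

Let $m=\lceil2(k+1)^2D\ln(1+n(n+1)^{k+1})\rceil=\tO(D)$. If $m>n$, a message simply names all positions and lists their rounded labels. So assume that $m\le n$.

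\medskip\noindent\textbf{Prediction along a sequence.} Fix points $u_1,\dots,u_m$. For a set $F$ of rounded label vectors, let $W_t(F)$ count the pairs $(T,(Y_i)_{i\in T})$ such that $T\subseteq\{t,\dots,m\}$, each $Y_i$ is a separated $(k+1)$-set, and $F|_T\supseteq\prod_{i\in T}Y_i$. The empty set $T$ is counted if and only if $F\ne\emptyset$.

Given labels for $u_1,\dots,u_{t-1}$, let $F_t$ be the set of vectors $(\bar h(u_i))_{i\in[m]}$, $h\in\mcH$, that agree with them. Call a grid label $y$ \emph{heavy} at time $t$ if
\[
W_{t+1}(\{f\in F_t:f_t=y\})>\tfrac{k}{k+1}\,W_t(F_t).
\]
No $k+1$ heavy labels are separated. Indeed, let $y_0,\dots,y_k$ be separated, and let $\mathcal S_i$ be the set of pairs counted on the left for $y=y_i$. Every pair in $\bigcup_i\mathcal S_i$ is counted by $W_t(F_t)$. Every pair in $\bigcap_i\mathcal S_i$ can in addition be extended to position $t$. So, as in \cite{PS24},
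\[
\sum_{i=0}^k|\mathcal S_i|\le k\Big|\bigcup_i\mathcal S_i\Big|+\Big|\bigcap_i\mathcal S_i\Big|\le k\,W_t(F_t),
\]
and some $y_i$ is not heavy.

Now let the labels come from $\bar h$ for some $h\in\mcH$. The quantity $W_t(F_t)$ is nonincreasing in $t$ and is always at least $1$. It starts at no more than $(1+n(n+1)^{k+1})^D$. Whenever $\bar h(u_t)$ is not heavy, it is multiplied by at most $k/(k+1)$. This therefore happens at most $m/(2(k+1))$ times.

\medskip\noindent\textbf{Boosting.} A \emph{rule} consists of a time $t\in[m]$, sample positions that supply the points $u_i$ for $i\ne t$, and $t-1$ grid labels. It maps $x$ to the set of labels that are heavy at time $t$ when $u_t=x$. We say that it \emph{misses} $x$ if this set omits $\bar h(x)$.

Given any distribution on the sample points, draw $u_1,\dots,u_m$ independently from it, and draw $t$ uniformly. By the bound above and averaging, some rule misses a random point with probability at most $\frac1{2(k+1)}$. By the minimax theorem, there is a distribution on rules that misses each sample point with probability at most $\frac1{2(k+1)}$. Draw $l=\lceil6(k+1)\ln(2n)\rceil$ rules from it. By the Chernoff and union bounds, with positive probability each sample point is missed by fewer than $l/(k+1)$ of them.

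A message is a sequence of $l$ rules, and so it has the required size. Call a label \emph{popular} at $x$ if fewer than $l/(k+1)$ of the rules omit it. Any $k+1$ popular labels are all heavy for some single rule, so they are not separated. Let $\mu(x)$ be a maximal separated set of popular labels, chosen greedily from the left, or $\{0\}$ if no label is popular. Then $|\mu(x)|\le k$, and every popular label is within $2\gamma$ of $\mu(x)$. For the message found above, $\bar h(x_i)$ is popular at every $x_i$. Hence $\dist(h(x_i),\mu(x_i))\le3\gamma$. \qed

\section{Proof of Lemma \ref{lem:tie}}\label{app:tie}

Let $\eta=R/(CL\log_2n)$, where $C$ is a large absolute constant. Put
\[
q_a=\eta/g_a\quad(a\in[L]),\qquad q_0=1-\sum_{a\ge1}q_a\ge\tfrac78,\qquad\theta=\min\Big\{\tfrac12,\sqrt{\tfrac{b}{32n\eta}}\Big\}.
\]
For $a\in[L]$, let $w_a=\lceil12(n+1)q_a+3\log_2n\rceil$ and $N_a=n^6(n+2)^{w_a}$. Then $\log_2N_a=O((nq_a+\log n)\log n)$. For large $C$ and $n$, it follows that
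\begin{equation}\label{eq:codebook}
\sum_{a\ge j}\log_2N_a\le nR/g_j\qquad\text{for every }j\in[L].
\end{equation}

\medskip\noindent\textbf{The class.} The domain is $[b]\times\prod_{a=1}^L[0,1]^{N_a}$, with the uniform distribution. A point $x$ consists of a \emph{block} $\beta\in[b]$ and coordinates $x_{a,t}$. For a key $t=(t_1,\dots,t_L)\in\prod_a[N_a]$ and signs $\sigma\in\{\pm1\}^b$, define the bits $\xi_a(x)=\mathbf 1[x_{a,t_a}\le\pi_a]$, where
\[
\pi_L=q_L(1+\theta\sigma_\beta),\qquad\pi_a=\frac{q_a}{1-q_{a+1}-\dots-q_L}\quad(a<L).
\]
Note that $\pi_a\le2q_a$. Let $f_{t,\sigma}(x)=v_a$, where $a$ is the largest index with $\xi_a(x)=1$, or $a=0$ if there is none. The data will be labeled by $f_{t,\sigma}$.

We obtain the hypothesis $h_{t,\sigma}$ from $f_{t,\sigma}$ as follows. In blocks with sign $+1$, replace the label $v_{L-1}$ by $v_{L-2}$. In blocks with sign $-1$, replace $v_L$ by $v_{L-1}$. Let $\mcH$ consist of all the $h_{t,\sigma}$.

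\medskip\noindent\textbf{The dimension.} Let $T\ne\emptyset$ be $(\gamma,k)$-fat-shattered. By Claim \ref{clm:alphabet}(b), $j\le L$, and the top buckets contain only labels of index at least $j$. The replacements only lower labels. So the set of points of $T$ at which $h_{t,\sigma}$ lies in the top bucket is determined by $\sigma$ and $t_j,\dots,t_L$. All $2^{|T|}$ subsets must occur, and \eqref{eq:codebook} gives $|T|\le b+nR/g_j$.

If $j=L$, then the labels in the top two buckets are $v_{L-1}$ and $v_L$. No hypothesis takes both of these values in one block. So $T$ has at most one point in each block, and $|T|\le b$.

\medskip\noindent\textbf{The tie.} Let $\theta'=\theta q_L/(1-q_L)$. For $\tau\in[-1,1]$, let $Q_\tau$ give mass $q_L(1+\theta\tau)$ to $v_L$, and mass $q_a(1-\theta'\tau)$ to each other label $v_a$. In block $\beta$, the label $f_{t,\sigma}(x)$ has law $Q_{\sigma_\beta}$. Define
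\[
G(\tau)=\frac\eta L\min\{1+\theta\tau,\ 1-\theta'\tau\}=\frac\eta L\Big(1+\frac{\theta-\theta'}2\,\tau-\frac{\theta+\theta'}2\,|\tau|\Big).
\]
The error of $h_{t,\sigma}$ in block $\beta$ is exactly $G(\sigma_\beta)$. By Claim \ref{clm:alphabet}(a), every $L$-list has expected loss at least $G(\tau)$ under $Q_\tau$.

\medskip\noindent\textbf{The key is hidden.} Draw $t$ and $\sigma$ uniformly. Consider the $n$ training points together with the test point, and condition on $\sigma$ and on their blocks. For each $a$, the $N_a$ possible values of $t_a$ give $N_a$ independent bit vectors in $\{0,1\}^{n+1}$ with a common product law $\nu_a$. Let $\hat\nu_a$ be their empirical distribution. Given the points, the actual vectors of bits $\xi_a$ are independent over $a$, with laws $\hat\nu_a$.

The mean weight of a vector under $\nu_a$ is at most $w_a/6$. By the Chernoff bound, the weight is at least $w_a$ with probability at most $2^{-w_a}\le n^{-3}$. There are at most $(n+2)^{w_a}$ lighter vectors $z$, and each satisfies $\E|\hat\nu_a(z)-\nu_a(z)|\le\sqrt{\nu_a(z)/N_a}$. By the Cauchy--Schwarz inequality,
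\[
\E\,\mathrm{TV}(\hat\nu_a,\nu_a)\le n^{-3}+\sqrt{(n+2)^{w_a}/N_a}=2n^{-3}.
\]
Consider the \emph{ideal} experiment in which each label is drawn independently from $Q_{\sigma_\beta}$, regardless of the coordinates $x_{a,t}$. The joint law of $\sigma$ and the $n+1$ examples is within total variation distance $2L/n^3$ of its law in the ideal experiment.

\medskip\noindent\textbf{The sign is hard to learn.} In the ideal experiment, let $\tau_\beta=\E[\sigma_\beta\mid S]$. Given $S$ and a test point in block $\beta$, the test label has law $Q_{\tau_\beta}$. So the learner's conditional loss is at least $G(\tau_\beta)$.

We have $\E\tau_\beta=0$. Also, $\E|\tau_\beta|$ is the total variation distance between the laws of $S$ given $\sigma_\beta=+1$ and given $\sigma_\beta=-1$. Their Kullback--Leibler divergence is at most
\[
\frac nb\,\mathrm{KL}(Q_1\|Q_{-1})=\frac nb\,\mathrm{KL}\big(\mathrm{Ber}(\eta(1+\theta))\,\big\|\,\mathrm{Ber}(\eta(1-\theta))\big)\le\frac{16n\eta\theta^2}{b}\le\frac12 .
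\]
Pinsker's inequality gives $\E|\tau_\beta|\le1/2$. Hence
\[
\E\,G(\tau_\beta)-\E\,G(\sigma_\beta)=\frac{\eta(\theta+\theta')}{2L}\big(1-\E|\tau_\beta|\big)\ge\frac{\eta\theta}{4L}.
\]
In the actual experiment, the excess error over $h_{t,\sigma}$, averaged over $t$ and $\sigma$, is thus at least $\eta\theta/(4L)-2L/n^3$. For large $n$, we have $\eta\ge1/n$, and so $\eta\theta\ge1/(6n)$. The second term is then negligible. Since $\eta\theta=\widetilde\Omega(\min\{R,\sqrt{Rb/n}\})$, the lemma follows. \qed

\end{document}
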